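# The Recovery Thresholds of Deep Hashing-Based Neural Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

HashedNets compress a neural network by giving all connections in a hash bucket one shared weight. The known recovery guarantee for them covers one hidden layer and is inherited from fully connected networks. We show that hashing itself makes deep networks recoverable, and we determine how much compression this takes.

Consider networks of any fixed depth with width $\Theta(n)$, $r\le n$ outputs, $B$ buckets per layer and Gaussian inputs. The activation is tanh, or any smooth monotone function followed by centering. If $B\le n\sqrt r/\mathrm{polylog}(n)$, then *every* network with normalized, bounded weights can be recovered to accuracy $\epsilon$ in polynomial time from $n\,\mathrm{polylog}(n/\epsilon)$ samples. The weights may be chosen after the hash is drawn.

The threshold $n\sqrt r$ is sharp up to logarithmic factors. Approximate recovery, which also covers centered ReLU networks, remains possible up to a second sharp threshold at $B\approx nr$.

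## 1 Introduction

Neural networks often have to be stored and trained on devices that cannot hold all of their weights. HashedNets (Chen et al., 2015) address this by random weight sharing. A hash function sends each connection to one of $B$ buckets, and only one number per bucket is stored.

Lin, Song and Yang (2019) asked whether the parameters of a HashedNet can be recovered from examples. They answered this for one hidden layer with known output weights and a full-rank weight matrix, by a reduction to the fully connected case of Zhong et al. (2017). Such a reduction shows that hashing does no harm. It cannot show that hashing helps, and it stops where fully connected networks become intractable.

In this paper we show that hashing does help, at every fixed depth. Trained weights depend on the hash function, so we ask for guarantees that hold for all weights at once. The outcome is as follows, where $\ll$ hides polylogarithmic factors.

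| Buckets per layer | Worst-case recovery |
|---|---|
| $B\ll n\sqrt r$ | All layers, to any accuracy, in polynomial time |
| $n\sqrt r\ll B\ll nr$ | All layers, with vanishing error, in polynomial time; exact recovery is impossible |
| $B\gg nr$ | Impossible even approximately |

**Approximate Recovery.** A layer has about $n^2$ independent hash values and only $B$ parameters. We prove that no bounded choice of the parameters can move the layer far from a typical random matrix. As a result, the single matrix $\mathbb E[yx^\top]$ is close to a multiple of the product of all the layers. A sequence of semidefinite programs factors this product (Section 3). When $r=n$, a polylogarithmic compression ratio is enough.

**Exact Recovery.** Below $n\sqrt r$, the loss has a constant condition number around every admissible network, with no rank assumption. Projected stochastic gradient descent then converges linearly from the approximate solution and tolerates adversarial label noise (Section 4).

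**Limits.** Each parameter of the last hidden layer is used by about $n^2/B$ neurons. Disconnecting one of these neurons from the output costs $r$ parameters. So all copies of a parameter can be hidden once $rn^2/B\lesssim B$, that is, once $B\gtrsim n\sqrt r$. This gives non-identifiability and cryptographic hardness (Section 5). Our upper bound shows that no other obstruction appears earlier, up to logarithmic factors.

### 1.1 Related Works

**Parameter Sharing.** Desai and Shrivastava (2023) compare random sharing with pruning, with theory for linear models. Zhang (2026) proves approximation rates for affine parameterizations of networks. Brutzkus and Globerson (2017) and Shalev-Shwartz et al. (2017) show that convolutional sharing can help optimization in shallow models. We know of no earlier recovery guarantee for hashed networks with more than one hidden layer.

**Learning Deep Networks.** Arora et al. (2014) learn sparse random generative networks. Chen, Klivans and Meka (2021) learn ReLU networks in time exponential in the number of neurons. Daniely, Srebro and Vardi (2023a) predict the outputs of random networks of fixed depth in time $n^{\mathrm{poly}(1/\epsilon)}$, or $n^{\mathrm{polylog}(1/\epsilon)}$ for some activations. For worst-case weights, depth-three ReLU networks are cryptographically hard to learn even with Gaussian inputs and non-degenerate matrices (Daniely, Srebro and Vardi, 2023b).

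**Other Related Works.** Hand and Voroninski (2018) obtain uniform guarantees for the low-dimensional *input* of a random network. Here the low-dimensional unknown is the set of weights. Several of our ingredients have earlier sources:

- For random networks, the covariance recursion appears in Daniely, Frostig and Singer (2016), the linear equivalent in Cui et al. (2023), and inversion by transposes in Arora, Liang and Ma (2015).
- Our concentration lemma builds on the coupling of Marton (1996).
- The split into heavy and light coordinates follows Friedman, Kahn and Szemerédi (1989).
- The use of Grothendieck's inequality follows Guédon and Vershynin (2016).
- The hard function in Section 5 is the periodic neuron of Song, Zadik and Bruna (2021). See also Li, Zadik and Zampetakis (2024).

## 2 Preliminaries

Fix a depth $L\ge2$, a constant $A\ge3$, and a nonconstant, nondecreasing, 1-Lipschitz activation $\phi$. We call $\phi$ *smooth* if it is $C^2$ with bounded $\phi''$. The constants $c,C>0$ depend only on $L,A,\phi$ and may change between occurrences. We write $C_0$ for a sufficiently large such constant, and assume that $n$ is large. The notation $\widetilde O(t)$ means at most $t\log^Cn$. For matrices, $\|\cdot\|$ is the spectral norm.

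The widths are $n_0,\dots,n_{L-1}\in[n,An]$ and $n_L=r\le n$. As in Chen et al. (2015), connection $(i,j)$ of layer $\ell$ receives a bucket $h_\ell(i,j)\in[B]$ and a sign $\xi_\ell(i,j)$. These are independent, uniform and known to the learner. For $v\in\mathbb R^B$, define the $n_\ell\times n_{\ell-1}$ matrix
$$W_\ell(v)_{ij}=\sqrt{B/n_{\ell-1}}\;\xi_\ell(i,j)\,v_{h_\ell(i,j)}.$$

**Definition 2.1 (Deep HashedNet).** Let $x\sim\mathcal N(0,I_{n_0})$, $w=(w_1,\dots,w_L)\in(\mathbb R^B)^L$ and $W_\ell=W_\ell(w_\ell)$. Write $\Phi(g)=\phi(g)-\mathbb E_x\phi(g)$. Then
$$z_0=x,\qquad g_\ell=W_\ell z_{\ell-1},\qquad z_\ell=\Phi(g_\ell),\qquad f_w=g_L.$$

For odd $\phi$, such as tanh, the subtracted mean is zero and this is the plain architecture. Otherwise it is the population form of mean-only batch normalization (Salimans and Kingma, 2016).

**Definition 2.2 (Regular weights).** Let $\Gamma=\log^An$ and $\mathcal K=\prod_\ell\mathcal K_\ell$, where
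$$\mathcal K_\ell=\{v:\ \|v\|_2\le1,\ \|v\|_\infty\le\Gamma/\sqrt B,\ \|W_\ell(v)\|\le\Gamma\}.$$
We call $w\in\mathcal K$ *regular* if $\|w_\ell\|_2=1$ for all $\ell$.

Any fixed vector satisfying the first two constraints satisfies the third with high probability. When $B\le n$, all such vectors do so simultaneously (see the proof of Lemma B.5).

For a function $a$ of $x$ with $N$ coordinates, put $\|a\|_{\rm av}^2=\mathbb E\|a(x)\|_2^2/N$. The learner receives independent samples $(x,y)$ with Gaussian $x$. We assume only that
$$\tfrac1r\,\mathbb E\|y-f_{w^*}(x)\|_2^2\le\nu^2\quad\text{for some regular }w^*.\tag{1}$$
The noise may depend on $x$. For $s\in\{\pm1\}^L$, write $sw=(s_1w_1,\dots,s_Lw_L)$.

Running times count arithmetic operations and evaluations of $f_w(x)$ and its derivative in $w$. For odd $\phi$ these are ordinary forward and backward passes. For other $\phi$ they involve the centering constants. These need no labels, but computing them by Monte Carlo costs time $\mathrm{poly}(n,1/\epsilon)$.

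## 3 Approximate Recovery

In this section we estimate all layers from one moment matrix.

**Algorithm 1.** Given $m\ge2$ samples, form $\frac1m\sum_ty_tx_t^\top$ and cap its singular values at $\Gamma^L$. Call the result $Z$. For $\ell=1,\dots,L$, let
$$P_\ell(u)=W_\ell(u)\,W_{\ell-1}(\widehat w_{\ell-1})\cdots W_1(\widehat w_1),$$
and compute $\widehat w_\ell$ as follows.

1. If $\ell<L$, let $Q$ be the matrix of the quadratic form $u\mapsto\frac1r\|ZP_\ell(u)^\top\|_F^2$. Maximize $\langle Q,\Theta\rangle$ over $\Theta\succeq0$ with trace one and diagonal entries at most $\Gamma^2/B$. Project a top unit eigenvector of the maximizer onto $\mathcal K_\ell$.
2. If $\ell=L$, maximize $\langle Z,P_L(u)\rangle$ over $u\in\mathcal K_L$.

**Theorem 3.1 (Approximate recovery).** *Let $B\le nr/\log^{C_0}n$. With probability $1-O(1/n)$ over the hash, the following holds for every regular $w^*$ and every distribution satisfying (1). With probability $0.99$ over the samples, Algorithm 1 returns $\widehat w\in\mathcal K$ with*
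$$\min_{s\in\{\pm1\}^L}\|\widehat w-sw^*\|_2\le\log^Cn\cdot\Big(\frac B{nr}+\frac1{\sqrt n}+\frac{n\log m}m+\nu\Big)^c.$$

The activation need not be smooth here. The main idea is that any property which a random layer has with probability $1/2$ holds, up to a small perturbation, with probability $1-e^{-B\log^2n}$. This survives a union bound over all parameter vectors. The perturbation is the sum of a matrix with small spectral norm and a matrix with controlled Frobenius norm, and the quantities we need are stable under both. The proofs are in Appendices B and C.

## 4 Recovery Guarantee

We now assume that $\phi$ is smooth and consider the risk
$$F(w)=\frac1{2r}\mathbb E\|f_w(x)-y\|_2^2+\frac18\sum_\ell(\|w_\ell\|_2^2-1)^2.$$
Let $\dot f_w[u]$ be the derivative of $f_w$ in the direction $u$. When $\nu=0$ and $w=w^*$, the quadratic form in part (i) below is the Hessian of $F$.

**Theorem 4.1 (Uniform local strong convexity).** *Let $B\le n\sqrt r/\log^{C_0}n$. With probability $1-O(1/n)$ over the hash, for all regular $w$, all $w'\in\mathcal K$ and all unit $u\in\mathbb R^{LB}$,*

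*(i)* $\ c\le\|\dot f_w[u]\|_{\rm av}^2+\sum_\ell\langle u_\ell,w_\ell\rangle^2\le C$;

*(ii)* $\ \|\dot f_w[u]-\dot f_{w'}[u]\|_{\rm av}\le\log^Cn\cdot\big(\|w-w'\|_2+(\frac B{n\sqrt r}+\frac1{\sqrt n})^c\big)$.

The difficult directions are the sparse ones. They touch few neurons, and $w$ may be chosen to suppress exactly those neurons.

**Algorithm 2.** Run Algorithm 1. Among the $2^L$ sign changes of its output, keep the one with least squared error on $n$ fresh samples. Then take $O(\log(n/\epsilon))$ stochastic gradient steps on $F$, with constant step size and fresh batches, projecting onto $\mathcal K$ after each step.

**Theorem 4.2 (Exact recovery).** *Let $\phi$ be smooth and $B\le n\sqrt r/\log^{C_0}n$. With probability $1-O(1/n)$ over the hash, the following holds for every regular $w^*$, every distribution satisfying (1) with $\nu\le\log^{-C_0}n$, and every $\epsilon\in(0,1)$. Algorithm 2 uses $n\log^C(n/\epsilon)$ samples and time $\mathrm{poly}(n,\log(1/\epsilon))$. With probability $0.9$ it returns $\widehat w$ such that*
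$$\|\widehat w-sw^*\|_2+\|f_{\widehat w}-f_{w^*}\|_{\rm av}\le C\nu+\epsilon$$
*for a sign pattern $s$ with $f_{sw^*}=f_{w^*}$.*

In particular, a regular network is determined by its function up to one sign per layer. Both theorems are proved in Appendix D.

## 5 Limits of Recovery

Both thresholds are optimal up to logarithmic factors.

**Theorem 5.1 (Non-identifiability).** *The following hold with probability $1-o(1)$ over the hash.*

*(i) If $B\ge2An\sqrt r$, there is a circle of regular vectors that all compute the same function.*

*(ii) If $B\ge2Anr$, there is a unit $w_L\in\mathcal K_L$ for which $f_w=0$ whatever the hidden layers are.*

Beyond $n\sqrt r$, even the prediction guarantee of Theorem 4.2 fails. We use the continuous learning with errors (CLWE) assumption. Let $a$ be a secret uniform unit vector in $\mathbb R^d$, let $x\sim\mathcal N(0,I_d)$, and let
$$\zeta=2\sqrt d\,\langle a,x\rangle+\mathcal N(0,d^{-2})\bmod1.$$
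The assumption is that no polynomial-time algorithm distinguishes samples $(x,\zeta)$ from samples in which $\zeta$ is uniform and independent of $x$. It follows from the quantum hardness of worst-case lattice problems (Bruna et al., 2021).

**Theorem 5.2 (Hardness).** *Let $\phi=\tanh$, fix $\delta>0$, and let $n^{1+\delta}\sqrt r\le B\le n^2$. Under the CLWE assumption, no algorithm running in time $\mathrm{poly}(n,\log(1/\epsilon))$ achieves the guarantee $\|\widehat f-f_{w^*}\|_{\rm av}\le C\nu+\epsilon$ of Theorem 4.2, even if $\widehat f$ may be any efficiently computable function.*

The proofs are in Appendix E.

## 6 Conclusion

Random weight sharing makes worst-case deep networks recoverable. The thresholds are $B\approx n\sqrt r$ for exact recovery and $B\approx nr$ for approximate recovery.

Our model has Gaussian inputs and no biases, and the logarithmic exponents depend on the depth. We use fully random signed hashes, whereas Lin, Song and Yang use unsigned hashes with logarithmic independence, so our theorems do not contain theirs. Exact recovery for ReLU remains open. Theorem 5.2 uses exponentially small $\nu$ and $\epsilon$, so it leaves open prediction in time $\mathrm{poly}(n,1/\epsilon)$ between the two thresholds.

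# Appendix

## A Notation and Tools

### A.1 Notation

The parameter $\lambda$ equals $1$ in Appendix C and $1+B/n$ in Appendix D. Put
$$\eta=\frac{\lambda B}{nr}+\frac1{\sqrt n},\qquad D=B\log^2n,\qquad q=\log n.$$
In both cases $\lambda/n\le\eta$, and the hypothesis on $B$ gives $\eta\le3\log^{-C_0}n$.

A quantity is *negligible*, written $\mathrm{negl}$, if it is $\widetilde O(\eta^c)$. We write $s\approx t$ if $|s-t|$ is negligible. The constant $C_0$ is chosen last, so negligible quantities can be made smaller than any required inverse power of $\log n$. An event is *overwhelming* if it fails with probability $O(e^{-D})$.

A *signal* is a square-integrable function $a$ of $x$ with $N\ge r$ coordinates. Define
$$\|a\|_F^2=\mathbb E\|a\|_2^2,\qquad\|a\|=\sup_{\|e\|_2=1}\|e^\top a\|_{L^2},\qquad\|a\|_*=\inf_{a=a_1+a_2}\Big(\|a_1\|+\sqrt{\lambda/r}\,\|a_2\|_F\Big).$$
Let $\langle\cdot,\cdot\rangle_{\rm av}$ be the inner product of $\|\cdot\|_{\rm av}$. We identify a matrix $M$ with the signal $Mx$, which preserves its spectral and Frobenius norms. Since $\|Ma\|_F\le\min(\|M\|_F\|a\|,\|M\|\|a\|_F)$, for $M$ with at least $r$ rows we have
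$$\|a\|_{\rm av}\le\|a\|_*,\qquad\|Ma\|_{\rm av}\le\big(\|M\|_{\rm av}+\|M\|/\sqrt\lambda\big)\|a\|_*.\tag{2}$$
We write $M_i$ for row $i$ of $M$, and $\odot$ for the coordinatewise product.

### A.2 Known inequalities

Matrices and tensors in this list have dimension $n^{O(1)}$.

- **Poincaré** (Pisier, 1986). For Gaussian $x$ and $p\ge2$, $\|H-\mathbb EH\|_{L^p}\le C\sqrt p\,\big\|\|\nabla H\|_2\big\|_{L^p}$.
- **Talagrand** (1995). Take a convex $K$-Lipschitz function of independent vectors, each supported in a set of diameter $d$. It deviates from its median by $tKd$ with probability at most $4e^{-t^2/4}$.
- **Matrix Freedman** (Tropp, 2011). Take a matrix martingale started at zero, with increments of norm at most $R$, whose predictable row and column variations have norm at most $s^2$. Its norm is $O(s\sqrt{\log n}+R\log n)$, both in each fixed $L^p$ and with probability $1-n^{-2}$.
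- **Tensor norm** (Boedihardjo, 2024, Corollary 1.6). Take an order-three tensor with independent centered entries in $[-1,1]$, whose variances sum to at most $s^2$ along each axis-parallel line. Its injective norm is $O(s+\log^2n)$ with probability $1-n^{-2}$.
- **Grothendieck.** If $|u^\top Hu'|\le\delta$ for all $u,u'\in[-t,t]^B$, then $|\langle H,\Theta\rangle|\le2\delta$ for all $\Theta\succeq0$ with diagonal at most $t^2$.

### A.3 Sampling and derivatives

**Lemma A.1.** *Let $\Xi$ be a random vector with $\|\Xi\|_2\le(\sqrt n+\|x\|_2)R$ for a random variable $R$. The average of $m\ge2$ independent copies has expected distance at most $C\sqrt{n\log m/m}\,\|R\|_{L^2}$ from $\mathbb E\Xi$.*

*Proof.* Split $\Xi$ according to whether $\|x\|_2^2\le Cn\log m$. The first part has second moment at most $Cn\log m\,\mathbb ER^2$. By Cauchy–Schwarz and the Gaussian tail bound, the second has expected norm at most $\sqrt{n/m}\,\|R\|_{L^2}$. ∎

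Call a signal $a$ with $\Theta(n)$ coordinates *$t$-tame* if it is centered, $\|\nabla a\|$ has $L^q$ norm $\widetilde O(\sqrt t)$, and $\|a\|_2$ has $L^q$ norm $\widetilde O(\sqrt n)$. For such a signal, a unit vector $e$ and a matrix $M$,
$$\|e^\top a\|_{L^q}+\big\|\|a\|_\infty\big\|_{L^q}=\widetilde O(\sqrt t),\qquad\big\|\|Ma\|_2\big\|_{L^q}=\widetilde O(\sqrt t\,\|M\|_F).\tag{3}$$
These follow from Poincaré, from $n^{1/q}=O(1)$, and from Minkowski's inequality. If the hidden matrices have norm $\widetilde O(1)$, then each $z_\ell$ is centered and $\widetilde O(1)$-Lipschitz, hence 1-tame.

For a tuple $U$ of matrices, let $\dot z_\ell[U]$ be the derivative with respect to the hidden matrices in the direction $U$. Norms of tuples are maxima over layers.

**Lemma A.2.** *Let $\phi$ be smooth and let $W,W'$ be tuples of hidden matrices of norm $\widetilde O(1)$. For $\ell<L$:*

*(a) The $L^q$ norms of $\|\nabla\dot z_\ell[U]\|$ and $\|\dot z_\ell[U]\|_2$ are $\widetilde O(\|U\|)$ and $\widetilde O(\|U\|_F)$, respectively.*

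*(b) If $\|U\|_{\rm av}=O(1)$ and $\|U\|^2=\widetilde O(\lambda)$, then*
$$\|z_\ell-z_\ell'\|_*+\|\dot z_\ell[U]-\dot z_\ell'[U]\|_{\rm av}=\widetilde O(\|W-W'\|_*).$$

*Proof.* (a) The signal $\dot g_\ell=U_\ell z_{\ell-1}+W_\ell\dot z_{\ell-1}$ is centered, and $\dot z_\ell$ is the centering of $\phi'(g_\ell)\odot\dot g_\ell$. The second bound follows by induction from (3). For the first, write
$$\nabla\dot z_\ell=\mathrm{diag}(\phi''(g_\ell)\odot\dot g_\ell)\nabla g_\ell+\mathrm{diag}(\phi'(g_\ell))\nabla\dot g_\ell.$$
By induction $\|\nabla\dot g_\ell\|$ has $L^q$ norm $\widetilde O(\|U\|)$. By Poincaré so does $\|\dot g_\ell\|_\infty$. This completes the induction.

(b) The second derivative in directions $U,\Delta$ satisfies
$$\ddot g_\ell=U_\ell\dot z_{\ell-1}[\Delta]+\Delta_\ell\dot z_{\ell-1}[U]+W_\ell\ddot z_{\ell-1},$$
and $\ddot z_\ell$ is the centering of $\phi''(g_\ell)\odot\dot g_\ell[U]\odot\dot g_\ell[\Delta]+\phi'(g_\ell)\odot\ddot g_\ell$. Bound the triple product by $C\|\dot g_\ell[U]\|_2\|\dot g_\ell[\Delta]\|_\infty$ and use (a) and Hölder's inequality. This gives $\|\ddot z_\ell\|_F=\widetilde O(\|U\|_F\|\Delta\|)$. By symmetry it is also $\widetilde O(\|U\|\|\Delta\|_F)$.

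Write $W-W'=\Delta_1+\Delta_2$ as in the definition of $\|\cdot\|_*$ and integrate along the segment from $W'$ to $W$. The first claim follows from $\|\dot z_\ell[\Delta_1]\|=\widetilde O(\|\Delta_1\|)$ and $\|\dot z_\ell[\Delta_2]\|_F=\widetilde O(\|\Delta_2\|_F)$. For the second, apply the first bound on $\ddot z_\ell$ to $\Delta_1$ and the other to $\Delta_2$. ∎

## B Every Hashed Layer Is Nearly Typical

An *array of type $(v,v')$* is a random pair $(X,Y)$ of $N\times n'$ matrices, with $r\le N\le An$ and $n\le n'\le An$, such that:

- the pairs $(X_{ij},Y_{ij})$ are i.i.d., finitely supported and symmetric about the origin;
- the entries are bounded by $b/\sqrt n$, where $b=\widetilde O(\eta^{-1/8})$;
- the covariance of $\sqrt{n'}(X_{ij},Y_{ij})$ is the Gram matrix of the vectors $v,v'$, which have norm $\widetilde O(1)$.

The main example is $(W_\ell(v),W_\ell(v'))$ with $\|v\|_\infty,\|v'\|_\infty\le2\Gamma/\sqrt B$.

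### B.1 Concentration

**Lemma B.1.** *Let $(X,Y)$ be an array. Fix signals $a_0,a,a'$ with $\|\cdot\|_{\rm av}$-norm $\widetilde O(1)$ and $\|a\|^2,\|a'\|^2=\widetilde O(\lambda)$. With overwhelming probability,*
$$\|X\|_*\le\widetilde O(\|v\|_2)+\mathrm{negl},\tag{4}$$
$$\|a_0+Xa+Ya'\|_{\rm av}^2\approx\|a_0\|_{\rm av}^2+\|v\|_2^2\|a\|_{\rm av}^2+2\langle v,v'\rangle\langle a,a'\rangle_{\rm av}+\|v'\|_2^2\|a'\|_{\rm av}^2.\tag{5}$$

*Proof.* Both $\|X\|_*$ and $\|a_0+Xa+Ya'\|_{\rm av}$ are convex and $\widetilde O(\sqrt{\lambda/r})$-Lipschitz in the entries. By Talagrand, with overwhelming probability each is within $\widetilde O(b\sqrt{\lambda D/(nr)})=\widetilde O(b\sqrt\eta)$ of its root mean square. For (4), use $\|X\|_*\le\|X\|$ and matrix Freedman. In (5), the right side is exactly the mean square. ∎

The next lemma handles functions that are not convex.

**Lemma B.2.** *Let $\mathcal T$ be a set of outcomes of an array with probability at least $1/2$. With overwhelming probability, some $(X',Y')\in\mathcal T$ satisfies*
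$$\|X-X'\|_*+\|Y-Y'\|_*=\widetilde O(\eta^{1/8}).$$

*Proof.* It suffices to show that every event $\mathcal E$ of probability at least $e^{-D}$ contains a point this close to $\mathcal T$.

Let $(X,Y)$ have the law conditioned on $\mathcal E$, and let $(X',Y')$ have the original law. The relative entropy between these laws is at most $D$. Generate the two arrays one position at a time, coupling the conditional laws maximally. Let $\pi_k$ be the conditional probability of disagreement at position $k$. Pinsker's inequality and the chain rule give
$$\mathbb E\sum_k\pi_k^2\le D/2.$$

Let $d_k$ be entry $k$ of $X-X'$. Split $X-X'=\Delta_1+\Delta_2$, where entry $k$ of $\Delta_1$ is
$$\big(d_k-\mathbb E[d_k\mid\text{past}]\big)\,\mathbf 1\{\pi_k\le\sqrt\eta\}.$$
These are martingale differences bounded by $4b/\sqrt n$, with conditional variances at most $4b^2\sqrt\eta/n$. By matrix Freedman, $\|\Delta_1\|=\widetilde O(b\eta^{1/4})$ with probability $1-n^{-2}$.

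If $\pi_k\le\sqrt\eta$, entry $k$ of $\Delta_2$ is at most $2b\pi_k/\sqrt n$ in absolute value. Otherwise its conditional second moment is at most $4b^2\pi_k/n\le4b^2\pi_k^2/(n\sqrt\eta)$. Therefore
$$\frac\lambda r\,\mathbb E\|\Delta_2\|_F^2\le\frac{2b^2\lambda D}{nr\sqrt\eta}=\widetilde O(b^2\sqrt\eta).$$

The same argument applies to $Y-Y'$. By Markov's inequality, both distances are $\widetilde O(b\eta^{1/4})$ with probability at least $3/4$. Since $(X',Y')\in\mathcal T$ with probability at least $1/2$, the two events intersect. ∎

### B.2 One layer

**Lemma B.3.** *Let $(X,Y)$ be an array and let $a^1,a^2,a^3$ be $\lambda$-tame. Put*
$$\zeta(x)=\big(X_1a^1(x),\ X_1a^2(x)+Y_1a^3(x)\big).$$
*Let $G,\tilde G$ be independent centered Gaussian vectors with covariance $\mathbb E_{X,Y,x}[\zeta\zeta^\top]$. For independent inputs $x,\tilde x$, the variable*
$$\sup_H\big|\mathbb E_{X,Y}H(\zeta(x),\zeta(\tilde x))-\mathbb EH(G,\tilde G)\big|$$
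*has negligible $L^2$ norm. The supremum is over locally Lipschitz $H$ with $\|\nabla H(t)\|_2\le1+\|t\|_2^2$.*

*Proof.* Given $x,\tilde x$, the vector $(\zeta(x),\zeta(\tilde x))$ is a sum of $n'$ independent centered vectors. Let $\tau$ bound their norms and let $M$ be their total variance. In each fixed $L^p$, (3) gives $\tau=\widetilde O(b\sqrt{\lambda/n})$ and $M=\widetilde O(1)$.

Mollify $H$ at scale $\tau^{1/3}$ and replace the summands by Gaussians one at a time. A third-order Taylor expansion bounds the total error by $C(1+M+\tau)^C\tau^{1/3}$.

The resulting covariance is linear in the numbers $\langle a^j(x),a^k(x)\rangle/n'$, their analogues at $\tilde x$, and $\langle a^j(x),a^k(\tilde x)\rangle/n'$. In each fixed $L^p$, those of the first kind are within $\widetilde O(\sqrt{\lambda/n})$ of their means, by Poincaré. Those of the last kind are $\widetilde O(\sqrt{\lambda/n})$, by (3). So the covariance is negligibly far from that of $(G,\tilde G)$. Couple the two Gaussians using $\|\Sigma^{1/2}-\Sigma'^{1/2}\|\le\|\Sigma-\Sigma'\|^{1/2}$. ∎

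Call a matrix $V$ with $N'\ge r$ rows *spread* if:

- $\|V\|_{\rm av}\le2$ and $\|V\|^2=\widetilde O(\lambda)$;
- $\|Ve\|_2^2/N'$ is negligible whenever $e$ is a coordinate vector or the normalized all-ones vector.

**Lemma B.4.** *Let $(X,Y)$ be an array with $N\ge n$ and $\|v\|_2\approx1$. Fix 1-tame signals $z,z'$ with $c\le\|z\|_{\rm av}\le C$, a $\lambda$-tame signal $\dot z$, and a spread matrix $V$ of the appropriate size. Let $(G,G')$ be centered Gaussian with covariance equal to the Gram matrix of $z,z'$ under $\langle\cdot,\cdot\rangle_{\rm av}$. With overwhelming probability, the following hold for all $W,U$ with $\|W-X\|_*+\|U-Y\|_*\le\mathrm{negl}$.*

*(a) $\langle\Phi(Wz),\Phi(Wz')\rangle_{\rm av}\approx\mathrm{Cov}(\phi(G),\phi(G'))$.*

*(b) If $b=\widetilde O(1)$, then $\big\|\mathbb E[\Phi(Wz)x^\top]-\alpha W\mathbb E[zx^\top]\big\|_{\rm av}\approx0$, where $\alpha=\mathbb E\phi'(G)$.*

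*(c) If $\phi$ is smooth, then $\|V\Phi(Wz)\|_{\rm av}\approx\|V\|_{\rm av}\|\Phi(Wz)\|_{\rm av}$.*

*(d) If $\phi$ is smooth and $a=Vz+Uz+W\dot z$, then $\langle\phi'(Wz)\odot a,a\rangle_{\rm av}\ge c\|a\|_{\rm av}^2-\mathrm{negl}$.*

*Proof.* We first prove each part for $(W,U)=(X,Y)$ with probability $0.99$, and then apply Lemma B.2.

*Part (a).* The left side is the average of $N$ independent variables
$$\tfrac12\mathbb E_{x,\tilde x}\big[(\phi(X_iz(x))-\phi(X_iz(\tilde x)))(\phi(X_iz'(x))-\phi(X_iz'(\tilde x)))\big].$$
Each is $\widetilde O(\|X_i\|_2^2)$, so it has variance $\widetilde O(1)$. Lemma B.3 gives the mean, and Chebyshev's inequality finishes the proof.

*Part (b).* Suppose first that $\phi$ is smooth, and put $\psi(t)=\phi(t)-\alpha t$. The matrix in question has i.i.d. rows $\rho_i=\mathbb E_x[\psi(X_iz)x]$. By Poincaré its spectral norm is $\widetilde O(\|X\|)$. Testing against the all-ones vector gives $\|\mathbb E\rho_1\|_2=\widetilde O(n^{-1/2})$.

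Changing $X_{1j}$ by $t$ changes $\rho_1$ by $t\,\mathbb E_x[\psi'(X_1z)z_jx]$ plus a remainder. By Bessel's inequality the remainder has norm $\widetilde O(t^2)$. Since $|t|=\widetilde O(n^{-1/2})$, the Efron–Stein inequality gives
$$\mathbb E\|\rho_1-\mathbb E\rho_1\|_2^2\le\widetilde O(1/n)\Big(1+\mathbb E_{x,\tilde x}\Big[\langle x,\tilde x\rangle\langle z(x),z(\tilde x)\rangle\,\mathbb E_X\big[\psi'(X_1z(x))\psi'(X_1z(\tilde x))\big]\Big]\Big).$$
The product of the two inner products has $L^2$ norm $\widetilde O(n)$. The last factor has negligible $L^2$ norm by Lemma B.3, because $\mathbb E\psi'(G)=0$. So $\mathbb E\|\rho_1\|_2^2$ is negligible, and Markov's inequality applies.

For general $\phi$, mollify at scale $\tau$. This changes $\phi$ and $\alpha=\mathbb E[G\phi(G)]/\mathbb EG^2$ by $O(\tau)$, and the new second derivative is $O(1/\tau)$. The bound becomes $\widetilde O(\tau)+\mathrm{negl}/\tau$, which is negligible for a suitable $\tau$.

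*Part (c).* The coordinates of $\Phi(Xz)$ are i.i.d. elements of $L^2(x)$. Write them as $\mu+\chi_i$, where $\mu$ is their common mean. As in (b), $\|\Phi(Xz)\|=\widetilde O(\|X\|)$ and $\|\mu\|_{L^2}=\widetilde O(n^{-1/2})$. Since $V$ is spread, $\|V\mathbf 1\mu\|_{\rm av}$ is negligible. The bound $\sum_{i,j}\langle\chi_i,\chi_j\rangle^2\le N\|\chi\|^4$ gives $\mathbb E\langle\chi_1,\chi_2\rangle^2=\widetilde O(1/n)$.

Put $M=V^\top V/N'$, so that $\|V\chi\|_{\rm av}^2=\sum_{i,j}M_{ij}\langle\chi_i,\chi_j\rangle$. This has mean $\|V\|_{\rm av}^2\,\mathbb E\|\chi_1\|_{L^2}^2$ and variance at most
$$\widetilde O(1)\sum_iM_{ii}^2+\widetilde O(1/n)\|M\|_F^2.$$
The variance is negligible, because $\|M\|_F\le\mathrm{tr}M\le4$ and $\max_iM_{ii}$ is negligible. Finally, $\mathbb E\|\chi_1\|_{L^2}^2\approx\|\Phi(Xz)\|_{\rm av}^2$ by the argument for (a).

*Part (d).* Both $\langle\phi'(Xz)\odot a,a\rangle_{\rm av}$ and $\|a\|_{\rm av}^2$ are averages of independent variables, one per row. The $i$-th has second moment $\widetilde O(1+\|V_i\|_2^4)$. Since $\sum_i\|V_i\|_2^4=\widetilde O(\lambda n)$, both averages have negligible variance. It remains to compare their means.

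The function $\phi'$ is continuous, nonnegative and positive on an interval. So for every centered Gaussian pair $(G_1,G_2)$ with $\mathrm{Var}\,G_1\in[c,C]$, and every real $t$,
$$\mathbb E[\phi'(G_1)(t+G_2)^2]\ge c\,(t^2+\mathbb EG_2^2).$$
To see this, write $G_2$ as $\beta G_1$ plus an independent Gaussian. The form $(t,\beta)\mapsto\mathbb E[\phi'(G_1)(t+\beta G_1)^2]$ is uniformly positive definite.

Now apply Lemma B.3 to $\zeta=(X_iz,\ X_i\dot z+Y_iz)$ and the function $\phi'(\zeta_1)(t+\zeta_2)^2$, with $t=V_iz(x)$. The error is multiplied by $C(1+t^2)$. The average of this factor over $i$ has $L^2$ norm $\widetilde O(1)$, by (3). This proves the inequality between the means.

*Transfer.* Let $\mathcal T$ be the set where the applicable parts hold and both matrices have norm $\widetilde O(1)$. By Lemma B.2, with overwhelming probability some $(X',Y')\in\mathcal T$ is at negligible $\|\cdot\|_*$-distance from $(W,U)$. Write $W-X'=\Delta_1+\Delta_2$, where $\|\Delta_1\|$ and $\sqrt{\lambda/r}\,\|\Delta_2\|_F$ are negligible.

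Parts (a) and (b) transfer because $\|(W-X')z\|_{\rm av}$ and $\|(W-X')z'\|_{\rm av}$ are negligible.

For (c), pass from $X'$ to $X'+\Delta_1$ and then to $W$. The first step changes $\Phi(X'z)$ by a centered signal whose gradient has norm at most
$$\big(C\|\Delta_1z\|_\infty\|X'\|+\|\Delta_1\|\big)\|\nabla z\|.$$
By Poincaré this signal has $\|\cdot\|$-norm $\widetilde O(\|\Delta_1\|)$. The second step contributes Frobenius norm $\widetilde O(\|\Delta_2\|_F)$. So $\|\Phi(Wz)-\Phi(X'z)\|_*$ is negligible, and (2) applies.

For (d), the signal $a'=Vz+Y'z+X'\dot z$ is $\lambda$-tame. By (3) and Hölder's inequality,
$$\|(W-X')\dot z\|_F+\|((W-X')z)\odot a'\|_F=\widetilde O\big(\sqrt n\,\|\Delta_1\|+\sqrt\lambda\,\|\Delta_2\|_F\big).$$
Hence $\|a-a'\|_{\rm av}$ and $\|(\phi'(Wz)-\phi'(X'z))\odot a'\|_{\rm av}$ are negligible, and (d) transfers. ∎

### B.3 Analysis of the hash

**Lemma B.5.** *Let $\lambda=1+B/n$. With probability $1-O(1/n)$, for every $\ell$ and every $u$ with $\|u\|_2\le1$, the matrix $W_\ell(u)$ is spread and $\|W_\ell(u)\|_{\rm av}\approx\|u\|_2$.*

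*Proof.* Let the layer have size $N\times n'$. By Chernoff bounds, each bucket has $(1\pm\mathrm{negl})Nn'/B$ entries. This gives the estimate for $\|\cdot\|_{\rm av}$. Each bucket also has $O(n/B+\log n)$ entries in every row and $O(N/B+\log n)$ in every column.

Given $h_\ell$, apply the tensor norm bound to $\xi_\ell(i,j)\mathbf 1\{h_\ell(i,j)=p\}$. It yields
$$\|W_\ell(u)\|\le C\sqrt{B/n}\,\big(\sqrt{n/B}+\log^2n\big)=\widetilde O(\sqrt\lambda).$$

The column counts give $\|W_\ell(u)e_j\|_2^2=\widetilde O((N+B)/n)$. The same bound holds for the normalized all-ones vector, because $\sum_{i,j}\xi_\ell(i,j)e_ie_{h_\ell(i,j)}^\top$ has squared norm $\widetilde O(n+Nn/B)$ by matrix Freedman. Finally, $(N+B)/(nN)\le\eta$. ∎

### B.4 From fixed vectors to all vectors

Below we prove statements about a bounded number of vectors in $\mathbb R^B$, each of norm at most $\Gamma$. The quantities involved are $n^{O(1)}$-Lipschitz in these vectors, by the layer recursions. So it suffices to treat an $n^{-C}$-net of the set defined by the $\ell_2$ and $\ell_\infty$ constraints.

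This net has $n^{O(B)}$ points and does not depend on the hash. If a vector satisfies the spectral constraint, its nearest net point satisfies it with $2\Gamma$. A union bound turns overwhelming probability for each net point into probability $1-O(1/n)$ for all vectors.

When we treat layer $\ell$ at a net point, we condition on the lower layers. We need only consider outcomes in which their spectral bounds and the previous inductive claims hold. In Appendix D we also restrict to outcomes satisfying Lemma B.5.

## C Approximate Recovery

Here $\lambda=1$. For a standard Gaussian $G$, define the positive constants
$$\sigma_0=1,\qquad\sigma_\ell^2=\mathrm{Var}\,\phi(\sigma_{\ell-1}G),\qquad\alpha_\ell=\mathbb E\phi'(\sigma_{\ell-1}G),\qquad\alpha=\alpha_1\cdots\alpha_{L-1}.$$
Let $P=W_L\cdots W_1$. The next two lemmas hold with probability $1-O(1/n)$.

**Lemma C.1.** *For all regular $w$, we have $\|z_\ell\|_{\rm av}\approx\sigma_\ell$ for $\ell<L$, and $\|\mathbb E[f_wx^\top]-\alpha P\|_{\rm av}\approx0$.*

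*Proof.* The first claim follows by induction from Lemma B.4(a). Put
$$R_\ell=\mathbb E[z_\ell x^\top]-\alpha_1\cdots\alpha_\ell\,W_\ell\cdots W_1.$$
Lemma B.4(b) gives $\|R_\ell-\alpha_\ell W_\ell R_{\ell-1}\|_{\rm av}\approx0$. As $R_0=0$, we get $\|R_{L-1}\|_{\rm av}\approx0$. Since $\|R_{L-1}\|=\widetilde O(1)$, (5) gives $\|W_LR_{L-1}\|_{\rm av}\approx0$. ∎

**Lemma C.2.** *Let $w$ be regular, $\widehat w\in\mathcal K$ and $\|u\|_\infty\le\Gamma/\sqrt B$. Put $\kappa_\ell=\prod_{j<\ell}\langle w_j,\widehat w_j\rangle$. Let $\|Z\|=\widetilde O(1)$ and $\|Z-P\|_{\rm av}\le\delta$. Then, up to errors $\widetilde O(\delta)+\mathrm{negl}$,*
$$\|ZP_\ell(u)^\top\|_{\rm av}^2=\beta_\ell\|u\|_2^2+\kappa_\ell^2\langle u,w_\ell\rangle^2\quad(\ell<L),\qquad\langle Z,P_L(u)\rangle_{\rm av}=\kappa_L\langle u,w_L\rangle,$$
*where $\beta_\ell$ does not depend on $u$.*

*Proof.* Polarizing (5) gives
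$$\langle W_j(v)a,W_j(v')a'\rangle_{\rm av}\approx\langle v,v'\rangle\langle a,a'\rangle_{\rm av}.$$
Iterating this proves the second identity. It also shows that
$$M=W_{\ell-1}\cdots W_1\big(W_{\ell-1}(\widehat w_{\ell-1})\cdots W_1(\widehat w_1)\big)^\top$$
satisfies $\mathrm{tr}M/n'\approx\kappa_\ell$, where $n'=n_{\ell-1}$. Note that $\|M\|=\widetilde O(1)$.

Let $\ell<L$, $N=n_\ell$ and $(X,Y)=(W_\ell,W_\ell(u))$. Then
$$\|XMY^\top\|_{\rm av}^2=\frac1N\sum_i(X_iMY_i^\top)^2+\frac1{N^2}\sum_{i\ne j}N(X_iMY_j^\top)^2.$$
Each $X_iMY_i^\top$ has mean $\langle u,w_\ell\rangle\,\mathrm{tr}M/n'$ and variance $\widetilde O(1/n)$. The second sum has mean $\beta_\ell\|u\|_2^2$, where $\beta_\ell=(N-1)\|M\|_F^2/n'^2$. Its summands have second moment $\widetilde O(1)$, and summands with disjoint indices are independent. So its variance is $\widetilde O(1/n)$.

By Lemma B.2, with overwhelming probability there are $X',Y'$ of norm $\widetilde O(1)$, at negligible $\|\cdot\|_*$-distance from $X,Y$, such that
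$$\|X'MY'^\top\|_{\rm av}^2\approx\beta_\ell\|u\|_2^2+\kappa_\ell^2\langle u,w_\ell\rangle^2.$$
Choose them as functions of the hashes of layers $1,\dots,\ell$. Up to the stated errors,
$$\|ZP_\ell(u)^\top\|_{\rm av}=\|W_L\cdots W_{\ell+1}XMY'^\top\|_{\rm av}=\|XMY'^\top\|_{\rm av}=\|X'MY'^\top\|_{\rm av}.$$
The first step replaces $Y$ by $Y'$ using (2), and then $Z$ by $P$. The second applies (5) to each upper layer. The last uses $\|X-X'\|_{\rm av}\approx0$. ∎

**Proof of Theorem 3.1.** We may assume $\nu\le1$. By Bessel's inequality, $\|\mathbb E[(y-f_{w^*})x^\top]\|_{\rm av}\le\nu$. Capping singular values is a Frobenius projection onto a convex set containing $\alpha P$. So Lemmas A.1 and C.1 give, with probability $0.99$,
$$\|Z/\alpha-P\|_{\rm av}\le\widetilde O\big(\nu+\sqrt{n\log m/m}\big)+\mathrm{negl}.$$
Rescaling $Z$ does not affect the algorithm, so we replace $Z$ by $Z/\alpha$. Let $\delta'$ be the resulting error in Lemma C.2. We may assume that $\delta'$ is below a small constant, since otherwise the theorem is trivial.

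Suppose that the earlier estimates are within $O(\sqrt{\delta'})$ of $\pm w_j^*$. Then $|\kappa_\ell|\ge1/2$.

For $\ell<L$, put $H=Q-\beta_\ell I-\kappa_\ell^2w_\ell^*w_\ell^{*\top}$. We have $|u^\top Hu|\le\delta'$ on the cube $\|u\|_\infty\le\Gamma/\sqrt B$. Polarization and Grothendieck give $|\langle H,\Theta\rangle|\le4\delta'$ for every feasible $\Theta$. The matrix $w_\ell^*w_\ell^{*\top}$ is feasible, so the maximizer satisfies
$$\|\Theta-w_\ell^*w_\ell^{*\top}\|_F^2\le2\big(1-w_\ell^{*\top}\Theta w_\ell^*\big)\le16\delta'/\kappa_\ell^2.$$
Its top eigenvector is therefore within $O(\sqrt{\delta'})$ of $\pm w_\ell^*$. Projection onto the symmetric convex set $\mathcal K_\ell$ does not increase this distance.

For $\ell=L$, compare the maximizer with $\mathrm{sign}(\kappa_L)w_L^*$. This gives $\langle\widehat w_L,\mathrm{sign}(\kappa_L)w_L^*\rangle\ge1-4\delta'$, which completes the proof. ∎

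## D Recovery Guarantee

Here $\lambda=1+B/n$, so $\eta\le2B/(n\sqrt r)+n^{-1/2}$ and $\lambda\le2r$. The results of Appendix C still apply, because increasing $\lambda$ only increases $\eta$.

### D.1 Proof of Theorem 4.1

Fix $w$ and $u$, and put $U_\ell=W_\ell(u_\ell)$. By Lemmas B.5 and A.2, each $\dot z_\ell$ is $\lambda$-tame.

**Claim D.1.** *With overwhelming probability, in the sense of Section B.4,*
$$\|\dot g_\ell\|_{\rm av}^2\approx\sigma_{\ell-1}^2\|u_\ell\|_2^2+2\langle u_\ell,w_\ell\rangle\langle z_{\ell-1},\dot z_{\ell-1}\rangle_{\rm av}+\|\dot z_{\ell-1}\|_{\rm av}^2\qquad(\ell\le L),\tag{6}$$
$$c\|\dot g_\ell\|_{\rm av}-\mathrm{negl}\le\|\dot z_\ell\|_{\rm av}\le\|\dot g_\ell\|_{\rm av}\qquad(\ell<L).\tag{7}$$

*Proof.* The pair $(W_\ell,U_\ell)$ need not be an array, because $u_\ell$ can have large coordinates. Put $\theta=\eta^{1/4}$ and
$$S=\{p:\ |u_{\ell,p}|>(\theta B)^{-1/2}\}.$$
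Then $|S|\le\theta B$, so $\|w_{\ell,S}\|_2^2\le\Gamma^2\theta$ is negligible. Let $V=W_\ell(u_{\ell,S})$, which is spread.

For the analysis only, give each connection hashed into $S$ a fresh sign and a fresh uniform bucket outside $S$. Let $X,Y$ be the matrices of $w_\ell,u_\ell$ under the new hash. This construction has three properties.

1. The new hash is uniform on $[B]\setminus S$ and is independent of $V$.
2. $(X,Y)$ is an array. Its type is the restriction of $(w_\ell,u_\ell)$ to $S^c$, multiplied by $(1-|S|/B)^{-1/2}$.
3. $(W_\ell-X,\ U_\ell-V-Y)$ is an array whose type vectors have norm $\widetilde O(\sqrt\theta)$.

Write $z=z_{\ell-1}$ and $\dot z=\dot z_{\ell-1}$. Then
$$\|\dot g_\ell\|_{\rm av}^2\approx\|Vz+Yz+X\dot z\|_{\rm av}^2\approx\|Vz\|_{\rm av}^2+\sigma_{\ell-1}^2\|u_{\ell,S^c}\|_2^2+2\langle u_\ell,w_\ell\rangle\langle z,\dot z\rangle_{\rm av}+\|\dot z\|_{\rm av}^2.$$
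The first step applies (5) to the array in property 3. The second applies (5) to $(X,Y)$, conditionally on $V$.

Next, $V$ is independent of layer $\ell-1$. Lemma B.4(c) for that layer and Lemma B.5 give
$$\|Vz\|_{\rm av}\approx\sigma_{\ell-1}\|V\|_{\rm av}\approx\sigma_{\ell-1}\|u_{\ell,S}\|_2.$$
For $\ell=1$ the first relation is an identity. This proves (6).

The upper bound in (7) holds because $|\phi'|\le1$ and centering is an orthogonal projection. For the lower bound, (4) and property 3 show that $(W_\ell,U_\ell-V)$ is at negligible $\|\cdot\|_*$-distance from $(X,Y)$. Hence
$$\|\dot z_\ell\|_{\rm av}\|\dot g_\ell\|_{\rm av}\ge\langle\dot z_\ell,\dot g_\ell\rangle_{\rm av}=\langle\phi'(g_\ell)\odot\dot g_\ell,\dot g_\ell\rangle_{\rm av}\ge c\|\dot g_\ell\|_{\rm av}^2-\mathrm{negl}.$$
The equality holds because $\dot g_\ell$ is centered. The last step is Lemma B.4(d), applied conditionally on $V$. ∎

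*Part (i).* Iterating (6) and (7) gives $\|\dot f_w[u]\|_{\rm av}\le C$ for all unit $u$. If $u_\ell\perp w_\ell$ for every $\ell$, the cross terms in (6) vanish, and the same iteration gives $\|\dot f_w[u]\|_{\rm av}\ge c$.

For general $u$, put $t^2=\sum_\ell\langle u_\ell,w_\ell\rangle^2$. By linearity, $\|\dot f_w[u]\|_{\rm av}\ge c\sqrt{1-t^2}-Ct$. This proves (i).

*Part (ii).* Let $\delta$ denote a bound of the form $\widetilde O(\|w-w'\|_2)+\mathrm{negl}$. By (4), $\|W_\ell(w_\ell-w_\ell')\|_*\le\delta$. Let $z,z'$ be the last hidden signals of the two networks. Lemma A.2(b) gives $\|z-z'\|_*+\|\dot z-\dot z'\|_{\rm av}\le\delta$. Now
$$\dot f_w[u]-\dot f_{w'}[u]=U_L(z-z')+W_L(w_L-w_L')\dot z+W_L(w_L')(\dot z-\dot z').$$
Bound the first term by (2) and the other two by (5). ∎

### D.2 Signs

**Lemma D.2.** *With probability $1-O(1/n)$, for every regular $w$ and every sign pattern $s$, either $f_{sw}=f_w$ or $\|f_{sw}-f_w\|_{\rm av}\ge c$.*

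*Proof.* Define $\rho_1=s_1$ and $\rho_{\ell+1}=s_{\ell+1}\mathrm{Corr}(\phi(G),\phi(G'))$, where $G,G'$ are centered Gaussians with variance $\sigma_{\ell-1}^2$ and correlation $\rho_\ell$. Lemma B.4(a) for the hidden layers and (5) for the last layer give
$$\|f_{sw}-f_w\|_{\rm av}^2\approx2\sigma_{L-1}^2(1-\rho_L).$$
The number $\rho_L$ depends only on $\phi$ and $s$, so it remains to treat $\rho_L=1$.

The Hermite expansion shows $|\rho_{\ell+1}|\le|\rho_\ell|$, so every $\rho_\ell$ is $\pm1$. If all equal $1$, then every $s_\ell$ equals $1$. Otherwise $|\mathrm{Corr}(\phi(G),\phi(-G))|=1$. Since $\phi$ is monotone, $\phi(t)+\phi(-t)$ must be constant. Then $\Phi$ is odd, and $f_{sw}=(\prod_\ell s_\ell)f_w=\rho_Lf_w=f_w$. ∎

### D.3 Linear convergence: proof of Theorem 4.2

We may assume $\epsilon\le1/n$. Let
$$\Psi(w)=\big(f_w,\ \tfrac12(\|w_\ell\|_2^2-1)_{\ell\le L}\big),$$
with the first component measured in $\|\cdot\|_{\rm av}$ over the joint law of $(x,y)$. Then $F(w)=\frac12\|\Psi(w)-(y,0)\|^2$.

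Let $T_w$ be the derivative of $\Psi$. By Theorem 4.1, the matrix $H=T_{w^*}^\top T_{w^*}$ satisfies $cI\preceq H\preceq CI$. Fix a sufficiently small constant $c_1$. By the same theorem, there is a radius $d_0=\log^{-C}n$ such that $\|T_w-T_{w^*}\|\le c_1$ for all $w\in\mathcal K$ within $d_0$ of $w^*$. These statements also hold around each $sw^*$.

*Initialization.* With $n\log^Cn$ samples, Theorem 3.1 gives a point within $d_0$ of a sign change of $w^*$. By Lemma D.2, each of the $2^L$ candidates is of one of two kinds:

- it is within $d_0$ of some $sw^*$ with $f_{sw^*}=f_{w^*}$, and its function is within $Cd_0$ of $f_{w^*}$;
- its function is at distance at least $c$ from $f_{w^*}$.

At least one candidate is of the first kind. All these functions are centered and $\widetilde O(1)$-Lipschitz, so $n$ samples estimate their distances to $f_{w^*}$ up to $o(1)$. By Markov's inequality, the empirical norm of $y-f_{w^*}$ is $O(\nu)$ with probability $0.99$. So the selected candidate is of the first kind. Rename its $sw^*$ as $w^*$.

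*One step.* Let $w\in\mathcal K$ and $d=\|w-w^*\|_2\le d_0$. Integrating the derivative of $\Psi$ from $w^*$ to $w$ gives
$$\|\nabla F(w)-H(w-w^*)\|_2\le C(c_1d+\nu).$$

The derivative recursion and Lemma B.5 give $\|\dot f_w[u](x)\|_2\le\widetilde O(\sqrt\lambda)(\sqrt n+\|x\|_2)$ for all unit $u$. So the one-sample gradient of the squared error satisfies Lemma A.1 with
$$R=\widetilde O(\sqrt\lambda/r)\,\|f_w(x)-y\|_2,\qquad\|R\|_{L^2}=\widetilde O(d+\nu).$$

Let $K=C\log(1/\epsilon)$ be the number of steps, and use batches of size $nK^2\log^C(nK)$. By Markov's inequality, the gradient error in one step is at most $c_1(d+\nu)$, except with probability $1/(100K)$.

Take a constant step size at most $1/\|H\|$. Projection onto $\mathcal K$ does not increase the distance to $w^*$, so the next iterate satisfies
$$d_{\rm next}\le(1-c)\,d+C\nu.$$
Since $\nu\le\log^{-C_0}n$, the iterates stay within $d_0$. After $K$ steps, $d\le C\nu+c\epsilon$, and $\|f_w-f_{w^*}\|_{\rm av}\le Cd$. The total failure probability is below $0.1$.

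The optimizations and projections are convex programs of polynomial size. Solving them to accuracy $(\epsilon/n)^C$ takes time $\mathrm{poly}(n,\log(1/\epsilon))$ and does not affect these bounds. ∎

## E Limits of Recovery

We use one observation. Suppose that $v$ depends on the buckets but not on the signs, and $\|v\|_\infty\le2/\sqrt B$. Given the buckets, $W_\ell(v)$ has independent symmetric entries bounded by $2/\sqrt n$. So its norm is $O(\sqrt{\log n})$ with probability $1-o(1)$.

### E.1 Proof of Theorem 5.1

(i) Take the two least loaded buckets of layer $L-1$. They meet a set $I$ of at most $2A^2n^2/B$ rows. The columns $I$ of layer $L$ use at most $2A^2n^2r/B\le B/2$ buckets. Set $w_L$ to zero on those buckets and to a common value elsewhere, so that it has norm one. Set every coordinate of the other layers to $1/\sqrt B$.

The neurons in $I$ are now disconnected from the output. Rotating the two chosen coordinates of $w_{L-1}$ preserves both the function and the norm. It changes $W_{L-1}$ by $O(1)$ in Frobenius norm. By the observation, all the resulting vectors are regular.

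(ii) At least half the buckets of layer $L$ are unused. Spread $w_L$ evenly over them. ∎

### E.2 Proof of Theorem 5.2

Put $k=\lfloor n^{\delta/4}\rfloor$, $d=\lfloor\sqrt k\rfloor$ and $\gamma=2\sqrt d$. Let $a\in\mathbb R^d$ be the CLWE secret, and write $t=\langle a,(x_1,\dots,x_d)\rangle$. We hide $\sin(2\pi\gamma t)$ in a regular HashedNet.

*A small network.* Let $p$ be the Taylor polynomial of $\sin(2\pi\gamma t)$ of degree $2k-1$. Its error in $L^2$ is at most $(C\gamma/\sqrt k)^{2k}=o(1)$.

Let $\tau=2^{-k^C}$. The odd Taylor coefficients of tanh are nonzero rationals of polynomial bit length. So a Vandermonde system gives $c_1,\dots,c_k$ for which $\sum_ic_i\tanh(i\tau^{L-1}t)$ agrees with $p$ through degree $2k-1$. These coefficients satisfy $|c_i|\le2^{\mathrm{poly}(k)}\tau^{-(L-1)(2k-1)}$, where the polynomial does not depend on $\tau$. By Taylor's theorem,
$$\Big|\sum_ic_i\tanh(i\tau^{L-1}t)-p(t)\Big|\le2^{\mathrm{poly}(k)}\tau^2|t|^{2k+1}.$$
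Choose $\kappa=2^{-\mathrm{poly}(k)}$ with $\kappa|c_i|\le1/n$ for all $i$.

*Embedding.* Prescribe the following entries.

- In each layer $\ell\le L-2$, row $j\le d$ equals $\tau e_j^\top$.
- In layer $L-1$, row $i\le k$ equals $i\tau(a^\top,0)$. Let $I$ be the set of all rows containing a bucket of this $k\times d$ block.
- In layer $L$, the columns $I$ vanish, except that entry $(1,i)$ equals $\kappa c_i$ for $i\le k$.

These prescriptions are consistent if no potentially nonzero prescribed entry shares a bucket with another prescribed entry of its layer. In a hidden layer this fails with probability $O(k^3n/B)=o(1)$. Since $\mathbb E|I|=O(k^2n^2/B)$, in the last layer it fails with probability $O(k^3n^2r/B^2)=o(1)$.

With probability $1-o(1)$, only $o(B)$ buckets per layer are prescribed. Give the others a common value that makes the norm one. Since $\|a\|_2=1$, this value does not depend on $a$. The prescribed buckets produce entries of size at most $1/n$, so they contribute $O(1)$ to each spectral norm. By the observation, the resulting $w^*$ is regular.

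For $j\le d$ we have $z_{L-2,j}=\tau^{L-2}(x_j+O(\tau^2|x_j|^3))$. Only the neurons in $I$ depend on $a$, and only the first $k$ of them reach the output. Therefore
$$f_{w^*}(x)=f_0(x)+\kappa\big(\sin(2\pi\gamma t)+o(1)\big)e_1,$$
where the error is in $L^2$, and $f_0$ can be computed without knowing $a$.

*Reduction.* Pad each CLWE input with fresh Gaussian coordinates and give it the label
$$y=f_0(x)+\kappa\sin(2\pi\zeta)\,e_1.$$
For CLWE samples, (1) holds with $\nu=o(\kappa/\sqrt r)$. Run the supposed learner with $\epsilon=\kappa/n$. This takes time polynomial in $d$.

Take the first coordinate of $(\widehat f-f_0)/\kappa$ and clip it to $[-1,1]$. With probability $0.9-o(1)$, it predicts $\sin(2\pi\zeta)$ with mean squared error $o(1)$. If $\zeta$ is uniform and independent of $x$, every predictor has mean squared error at least $1/2$. Fresh samples distinguish the two cases, which contradicts the CLWE assumption. ∎
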